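\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Rank loss of Bernoulli random matrices]{On the Rank Loss of Bernoulli Random Matrices under Arbitrary Erasure of Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bernoulli random matrix loses the strong restricted isometry property (SRIP) once half of its rows may be erased. In this paper, we ask how much is lost. Let the matrix be $n\times m$ with $\ln m=o(n)$, and let an adversary keep $N=\lceil(1-\beta)n\rceil$ rows and $s\le(1-\eps)N$ columns, where $\beta\in[0,1)$ and $s>\log_2\frac1{1-\beta}$. Our main result shows that with high probability the largest possible nullity is
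$$\Big\lfloor\log_2\frac1{1-\beta}\Big\rfloor+\Big\lfloor(1+o(1))\frac s\kappa\Big\rfloor,$$
where $\kappa$ is the least $k\in[2,N]$ with $2k\ln(m/k)\ge N\ln k$. If moreover $s\ln(em/s)=O(n)$, then discarding $\lfloor\log_2\frac1{1-\beta}\rfloor$ columns restores restricted isometry bounds after any such erasure, and this number is optimal. We also find the sharp threshold for the SRIP of fixed order when $m$ is exponential in $n$. Together, these results give the critical erasure ratio in all ranges of $n$, $m$ and $s$.
\end{abstract}

\keywords{Compressed sensing, Bernoulli random matrices, strong restricted isometry property, corank, Littlewood--Offord theory.}
\subjclass[2020]{60B20, 94A12, 42C15}
\maketitle

\section{Introduction}

\subsection{Background on Compressed Sensing with Erasures}

In compressed sensing, one recovers a signal $x\in\R^m$ from $Ax\in\R^n$, knowing that $x$ is \emph{$s$-sparse}: the number $\|x\|_0$ of its non-zero entries is at most $s$. Stable recovery is possible when $A$ nearly preserves the norms of sparse vectors \cite{CT}. Suppose now that some measurements never arrive. Write $[n]=\{1,\dots,n\}$, and let $A_T$ consist of the rows of $A$ indexed by $T\subseteq[n]$. The following notion comes from \cite{VX,HX}; see also \cite{DLBB}.

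\begin{defn}
Let $0<\theta\le\omega$ and $\beta\in[0,1)$. A matrix $A\in\R^{n\times m}$ has the \emph{strong restricted isometry property} (SRIP) of order $s$ and level $[\theta,\omega,\beta]$ if
$$\theta\|x\|_2^2\le\|A_Tx\|_2^2\le\omega\|x\|_2^2\qquad\text{whenever }\|x\|_0\le s\text{ and }|T^c|\le\beta n.$$
\end{defn}

We omit the customary normalization $\theta\le1\le\omega<2$, which can be arranged by rescaling $A$.

Gaussian matrices have the SRIP for every $\beta<1$, given enough rows \cite{HX}. Throughout this paper, $\Phi$ is an $n\times m$ \emph{Bernoulli random matrix}, that is, its entries are independent uniform signs. Lu \cite{Lu} obtained the SRIP for $n^{-1/2}\Phi$ when $\beta$ is below a number close to $0.0376$, and asked what happens for larger ratios. It cannot hold for $\beta\ge\frac12$ and $s\ge2$, because any two sign vectors are proportional on half of their coordinates \cite{FM,HX}.

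\subsection{Rank Loss under Erasures}

This obstruction exhibits a single lost direction. It does not tell us whether erasing $90\%$ of the rows ruins the matrix or barely harms it. We therefore ask: \emph{how many dimensions of sparse signals can a given portion of erasures destroy?} Let $\Phi_{T,S}$ be the sub-matrix with rows in $T$ and columns in $S$.

\begin{defn}
The \emph{rank loss} of $\Phi$ at order $s$ and erasure ratio $\beta$ is
$$\nu_\beta(\Phi,s)=\max\{\dim\ker\Phi_{T,S}:\ |T^c|\le\beta n,\ |S|=s\}.$$
\end{defn}

The SRIP forces $\nu_\beta(\Phi,s)=0$. To our knowledge, earlier work concerns only the vanishing of this quantity. The closest result is due to Ferber, Sah, Sawhney and Zhu \cite{FSSZ}. For $\beta=0$ and $s=\sigma n$ with fixed $\sigma\in(0,1)$, they showed that the first dependence among $s$ columns appears at $m=n^{1+1/(2\sigma)+o(1)}$. Ferber, Luh and McKinley \cite{FLM} studied the case $s=m$ under changes of entries. Their argument shows that $\nu_\beta(\Phi,m)=0$ for $\beta<\frac12$ and $n\ge C(\beta)m$.

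For a single square Bernoulli matrix, the singularity probability is now known asymptotically \cite{HSW}. The probability that an $N\times N$ matrix has corank at least $d$ is at most $e^{-cdN}$, by a theorem of Hunter, Kwan, Sauermann and Sawhney \cite{HKSS}. Such bounds are limited by repeated columns, and in general they do not survive a union bound over the $\binom ms$ supports.

\subsection{Contributions and the Structure of the Paper}

Put
\begin{equation}\label{param}
\begin{gathered}
N=\lceil(1-\beta)n\rceil,\qquad a=\Big\lfloor\log_2\frac1{1-\beta}\Big\rfloor,\\
\kappa=\min\{k\in\Z:\ 2\le k\le N,\ 2k\ln(m/k)\ge N\ln k\},
\end{gathered}
\end{equation}
with $\kappa=\infty$ if there is no such $k$. For $\ln m=o(n)$, Theorem \ref{main} gives
\begin{equation}\label{formula}
\nu_\beta(\Phi,s)=a+\lfloor(1+o(1))s/\kappa\rfloor,
\end{equation}
simultaneously for all $a<s\le\min\{m,(1-\eps)N\}$. The first term counts the columns which the adversary can make parallel to a given one. The second counts disjoint sets of about $\kappa$ columns with sum zero. Thus the two effects add up, and no other configuration does better. For example, if $m=n^3$, $\beta=0.8$ and $s=\lfloor0.12n\rfloor$, then $\kappa\sim0.05n$, and the rank loss is exactly $2+2=4$ with high probability.

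Already for $\beta=0$, formula \eqref{formula} extends the threshold of \cite{FSSZ} from the first dependence to every nullity, and from polynomial to all sub-exponential $m$. (In their case, \cite{FSSZ} gives a narrower transition window.) We prove three further results.
\begin{itemize}
\item If $s\to\infty$, then for every $m\ge s$ the critical erasure ratio for injectivity on sets of $s$ columns is, up to $o(1)$, the positive part of
$$\min\Big\{\frac12,\ 1-\frac sn,\ 1-\frac{2s\ln(m/s)}{n\ln s}\Big\}$$
(Corollary \ref{ratio}).
\item If in the setting of \eqref{formula} we have $s\ln(em/s)\le Cn$, with $C$ as large as we like, then the SRIP inequalities hold for \emph{every} $\beta<1$ outside a set of at most $a$ columns which depends only on $\Phi$ and $T$ (Theorem \ref{stable}). For instance, erasing $99\%$ of the rows spoils only six columns.
\item For fixed $s$ and exponential $m$, we find the exact threshold for the SRIP (Theorem \ref{fixed}).
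\end{itemize}

The main new tool is Theorem \ref{spread}. It says that the kernel of a tall Bernoulli matrix with $N$ rows contains a $d$-dimensional subspace with $\ell$ disjoint information sets with probability at most $\ell^{-(1/2-o(1))dN}$ as $\ell\to\infty$. The exponent is sharp, and the estimate is uniform in $d$.

Several ideas are borrowed. The exponent $\frac12$ for $d=1$ appears in \cite{FLM,FSSZ}. The comparison with lazy random vectors is due to Kahn, Koml\'os and Szemer\'edi \cite{KKS}, and the level set method is due to Hal\'asz \cite{Hal}. A high-dimensional form of this comparison, which gains a constant factor per dimension, is the basis of \cite{HKSS}; we need nearly the full factor $\sqrt\ell$. Disjoint bases are used for anti-concentration in \cite{FJZ}. The number $a$ is familiar from list decoding of binary codes from erasures \cite{Gur}, and recovery outside an exceptional set of coordinates was studied for sparse matrices in \cite{KKMR}.

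Section 2 contains the estimates for a single Bernoulli matrix. In Section 3 we treat all erasure patterns and supports at once, and prove the main results. Section 4 discusses what remains open.

\section{On Linear Relations among Symmetric Bernoulli Random Variables}

In this section, $X$ is uniform on $\{\pm1\}^k$, and $\rho(K)=\PP(X\perp K)$ for a subspace $K\subseteq\R^k$.

\subsection{Classical Tools}

\begin{defn}
An \emph{information set} of a subspace $K\subseteq\R^k$ is a set of $\dim K$ coordinates on which no non-zero vector of $K$ vanishes. A non-zero subspace is \emph{$\ell$-spread} if it has a basis of integer vectors and has $\ell$ pairwise disjoint information sets.
\end{defn}

The entries of a vector orthogonal to $K$ on an information set are determined by its other entries. This gives Odlyzko's bound \cite{Odl}: if $Y$ has independent entries, none of which takes any value with probability above $u$, then
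\begin{equation}\label{odl}
\PP(Y\perp K)\le u^{\dim K}.
\end{equation}
The Berry--Esseen inequality, whose constant is less than $1$ \cite{She}, gives
\begin{equation}\label{be}
\PP(|\langle X,x\rangle-y|\le u)\le\frac{u+2\|x\|_\infty}{\|x\|_2},\qquad x\ne0,\ y\in\R,\ u\ge0.
\end{equation}
The next statement is the base packing theorem, applied to the coordinate functionals on $K$.

\begin{thm}[\textbf{Edmonds} \cite{Edm}]\label{edm}
Let $K\subseteq\R^k$ be a subspace, $E\subseteq[k]$ and $\ell\in\mathbb N$. Suppose that
$$\ell\cdot\dim\{x\in K:\ x=0\text{ on }E\setminus J\}\le|J|,\qquad\forall J\subseteq E.$$
Then $E$ contains $\ell$ disjoint information sets of $K$.
\end{thm}

For $k\ge2$, set
$$p_k=2^{1-k}\binom{k-1}{\lfloor k/2\rfloor-1}\le\frac12.$$
For even $k$, we have $p_k=2^{-k}\binom k{k/2}\ge(2k)^{-1/2}$, $p_{k+1}=\frac k{k+2}p_k$ and $p_{k+2}=\frac{k+1}{k+2}p_k$.

\begin{lem}\label{lo}
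If $x\in\R^k$ has no zero entry, then $\PP(\langle X,x\rangle=0)\le p_k$. Equality holds for $(1,\dots,1)$ when $k$ is even, and for $(1,\dots,1,2)$ when $k$ is odd.
\end{lem}

\begin{proof}
The even case is Erd\H os's inequality \cite{Erd}. Let $k$ be odd, and assume that all $x_j>0$. The sets $I$ with $\sum_{j\in I}x_j=\frac12\sum_jx_j$ form an antichain closed under complements. Half of its members have size at most $\lfloor k/2\rfloor$. No two of these are disjoint, since one would be a proper subset of the complement of the other. By \cite[Theorem 1]{EKR}, an intersecting antichain of subsets of $[k]$ of size at most $l\le k/2$ has at most $\binom{k-1}{l-1}$ members. The cases of equality follow by counting.
\end{proof}

\subsection{A Relative Anti-concentration Inequality}

Let $\TT=\R/\Z$. In this subsection, $|\cdot|$ also denotes Haar probability measure on a torus, or Lebesgue measure.

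\begin{lem}\label{bm}
Let $\psi:\TT^d\to\TT^{d'}$ be given by $d'\ge1$ linearly independent integer linear forms. Let $q\in\mathbb N$, and let $E\subseteq\TT^d$ be compact with $\psi(E)\subseteq[-\frac1{4q},\frac1{4q}]^{d'}$. Then the $q$-fold sumset satisfies
$$|E+\dots+E|\ge q^{d'}|E|.$$
\end{lem}

\begin{proof}
Give $H=\ker\psi$ its Haar probability measure. Let $U:\R^{d'}\to\R^d$ be a linear right inverse of the map defined by the forms. The homomorphism $(v,h)\mapsto Uv+h$ from $\R^{d'}\times H$ to $\TT^d$ restricts to a measure preserving bijection on $[-\frac12,\frac12)^{d'}\times H$. We may therefore regard $E$ as a compact subset of $[-\frac1{4q},\frac1{4q}]^{d'}\times H$, and form the sumset in $\R^{d'}\times H$.

Let $E_h\subseteq\R^{d'}$ be the fibre over $h$. The function $h\mapsto|E_h|$ is upper semicontinuous, so it attains its maximum at some $h_0$. The fibre of the sumset over $h+(q-1)h_0$ contains $E_h+E_{h_0}+\dots+E_{h_0}$. By the Brunn--Minkowski inequality, this set has measure at least $q^{d'}|E_h|$. Now integrate over $h$.
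\end{proof}

For an integer $\ell\ge2$, put
\begin{equation}\label{qmu}
q=\Big\lceil\frac{\sqrt\ell}{\ln\ell}\Big\rceil,\qquad\mu=\frac1{8q^2}\ge\frac{(\ln\ell)^2}{32\ell}.
\end{equation}
The \emph{lazy vector} $Y\in\R^k$ has independent entries, equal to $1$ and $-1$ with probability $\mu/2$ each, and to $0$ otherwise.

\begin{lem}\label{rel}
For $\alpha\ge1$ and $\zeta\in(0,\frac12)$, there is $L=L(\alpha,\zeta)$ with the following property. If $\ell\ge L$, and $K\subseteq\R^k$ is an $\ell$-spread subspace of dimension $d$ with $\rho(K)\ge\ell^{-\alpha d}$, then
$$\PP(Y\perp K)\ge\ell^{(1/2-\zeta)d}\rho(K).$$
\end{lem}

\begin{proof}
Let $u_1,\dots,u_k\in\Z^d$ be the rows of a matrix whose columns are an integer basis of $K$. Define
$$F(\xi)=\sum_{j=1}^k\sin^2(\pi\langle\xi,u_j\rangle),\qquad B_t=\{\xi\in\TT^d:F(\xi)\le t\}.$$
We use Fourier inversion, the invariance of Haar measure under $\xi\mapsto2\xi$, and the inequality $|\cos v|\le e^{-(\sin^2v)/2}$. They give
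$$\rho(K)\le\int_{\TT^d}\prod_j|\cos(\pi\langle\xi,u_j\rangle)|\,d\xi\le\int_{\TT^d}e^{-F/2}\,d\xi=\frac12\int_0^\infty e^{-t/2}|B_t|\,dt.$$
Put $t_0=2\ln(2\ell^{\alpha d})\le4\alpha d\ln\ell$. The range $t>t_0$ contributes at most $e^{-t_0/2}\le\rho(K)/2$, so
\begin{equation}\label{r1}
\rho(K)\le\int_0^{t_0}e^{-t/2}|B_t|\,dt.
\end{equation}
Since $1-v\ge e^{-2v}$ on $[0,\frac12]$, we also have
\begin{equation}\label{r2}
\PP(Y\perp K)=\int_{\TT^d}\prod_j\big(1-2\mu\sin^2(\pi\langle\xi,u_j\rangle)\big)\,d\xi\ge\frac12\int_0^\infty e^{-t/2}|B_{q^2t}|\,dt.
\end{equation}

Fix $t\le t_0$. For each $\xi\in B_t$, at least half of the $\ell$ disjoint information sets $I$ satisfy
\begin{equation}\label{r3}
\sum_{j\in I}\sin^2(\pi\langle\xi,u_j\rangle)\le2t_0/\ell.
\end{equation}
By averaging, a single $I$ satisfies \eqref{r3} on a part of $B_t$ of measure at least $|B_t|/2$. If $\langle\xi,u_j\rangle$ is farther than $\frac1{4q}$ from $\Z$, then its term in \eqref{r3} exceeds $\frac1{4q^2}$. The number of such $j\in I$ is thus at most
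$$8q^2t_0/\ell\le128\alpha d/\ln\ell\le\zeta d,$$
provided that $L$ is large. As $I$ has $2^d$ subsets, there is $I'\subseteq I$ with $|I'|\ge(1-\zeta)d$ such that the compact set
$$E=\Big\{\xi\in B_t:\ \operatorname{dist}(\langle\xi,u_j\rangle,\Z)\le\frac1{4q}\text{ for all }j\in I'\Big\}$$
has measure at least $2^{-d-1}|B_t|$. The vectors $u_j$, $j\in I'$, are linearly independent. The function $\sqrt F$ is subadditive, so the $q$-fold sumset of $E$ lies in $B_{q^2t}$. By Lemma \ref{bm},
$$|B_{q^2t}|\ge q^{(1-\zeta)d}2^{-d-1}|B_t|.$$
Together with \eqref{r1} and \eqref{r2}, this gives $\PP(Y\perp K)\ge(q^{1-\zeta}/8)^d\rho(K)$. Finally, $q^{1-\zeta}/8\ge\ell^{1/2-\zeta}$ for large $\ell$.
\end{proof}

\subsection{The Kernel of a Bernoulli Random Matrix}

\begin{lem}\label{cont}
Let $\Psi$ be an $N\times k$ Bernoulli random matrix. Let $h\le N$ be an integer, let $W\subseteq\R^k$ be a fixed subspace of dimension at most $h$, and let $r>0$. The probability that $W\cap\ker\Psi$ contains a subspace $K$ with $\rho(K)\le r$ is at most $2^Nr^{N-h}$.
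\end{lem}

\begin{proof}
There is always a set $I$ of $h$ rows such that $W_I:=W\cap\ker\Psi_I$ equals $W\cap\ker\Psi$. On the event in question, $\rho(W_I)\le r$, and the other $N-h$ rows are orthogonal to $W_I$. Condition on $\Psi_I$, and sum over $I$.
\end{proof}

\begin{thm}[\textbf{spread subspaces in the kernel}]\label{spread}
For $\eps,\eta\in(0,1)$, there is $L$ such that the following holds for all $\ell\ge L$, $d\ge1$ and $k\le(1-\eps)N$. If $\Psi$ is an $N\times k$ Bernoulli random matrix, then
$$\PP(\ker\Psi\text{ contains an $\ell$-spread subspace of dimension }d)\le\ell^{-(1/2-\eta)dN}.$$
\end{thm}

The constant $\frac12$ is optimal. Indeed, for even $\ell$, the probability that each of $d$ given disjoint blocks of $\ell$ columns has sum zero is $p_\ell^{dN}\ge(2\ell)^{-dN/2}$.

\begin{proof}
We may assume that $d\ell\le k$, since otherwise there is no such subspace. Put
$$\alpha=1/\eps,\qquad\zeta=\min\{\eps,\eta/3\},\qquad h=\lfloor\zeta N\rfloor,\qquad G=\ell^{(1/2-\zeta)d}.$$
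By Lemma \ref{cont}, applied to $W=\R^k$ with $k$ in place of $h$, the subspaces with $\rho(K)<\ell^{-\alpha d}$ contribute at most $2^N\ell^{-dN}$.

Divide the remaining $\ell$-spread subspaces of dimension $d$ into classes according to $r/2<\rho(K)\le r$, where $r=1,\frac12,\frac14,\dots$. At most $1+\alpha d\log_2\ell\le e^{\alpha N}$ classes are non-empty. Fix one of them, and let $\mathcal E$ be the event that $\ker\Psi$ contains one of its members. By Lemma \ref{rel}, each member satisfies $\PP(Y\perp K)\ge Gr/2$. In particular, $r\le2/G$.

Let $Y_1,\dots,Y_k$ be independent lazy vectors, independent of $\Psi$, and put $W_i=\{Y_1,\dots,Y_i\}^\perp$, with $W_0=\R^k$. Fix $K$ in the class. We call step $i$ successful if $Y_i\perp K$ and, in case $\dim W_{i-1}>h$, also $W_i\ne W_{i-1}$. If $\dim W_{i-1}>h$, then by \eqref{odl} and \eqref{qmu} the conditional probability that $W_i=W_{i-1}$ is at most
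$$e^{-\mu\zeta N}\le e^{-\zeta d(\ln\ell)^2/32}\le\tfrac12\ell^{-\alpha d}\le\tfrac12\PP(Y\perp K),$$
for large $L$. Each step is therefore successful with conditional probability at least $Gr/4$. It follows that
$$\PP(K\subseteq W_k,\ \dim W_k\le h)\ge(Gr/4)^k.$$

Now consider the event that $\dim W_k\le h$ and that $W_k\cap\ker\Psi$ contains a member of the class. We bound its probability from below by conditioning on $\Psi$. We bound it from above by conditioning on $W_k$ and applying Lemma \ref{cont}. This yields
$$\PP(\mathcal E)\,(Gr/4)^k\le2^Nr^{N-h}.$$
Since $N-h-k\ge0$ and $r\le2/G$, we get
$$\PP(\mathcal E)\le8^NG^{-k}r^{N-h-k}\le16^NG^{-(N-h)}\le16^N\ell^{-(1/2-\eta/2)dN}.$$
The total probability is at most $(16e^\alpha)^N\ell^{-(1/2-\eta/2)dN}+2^N\ell^{-dN}$. For large $L$, this is below the stated bound.
\end{proof}

In the opposite direction, we need many columns to contain a zero sum. The following second moment estimate covers all $k\to\infty$; compare \cite{FSSZ} for $k$ proportional to $N$.

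\begin{lem}\label{zero}
Fix $\eps\in(0,1)$. Let $k\to\infty$ through even integers, with $k\le N$ and
$$2k\ln(M/k)\ge(1+\eps)N\ln k.$$
Then with probability $1-o(1)$, some $k$ columns of an $N\times M$ Bernoulli random matrix have sum zero.
\end{lem}

\begin{proof}
Let $Z$ count such sets of columns. Put $f=p_k^{-1}\mathbf 1_{\{X_1+\dots+X_k=0\}}$ and $\phi_j=\EE[\EE(f\mid X_1,\dots,X_j)^2]$. Then
$$\frac{\EE Z^2}{(\EE Z)^2}=\sum_{j=0}^k\PP(\mathcal J=j)\,\phi_j^N,$$
where $\mathcal J$ is the size of the intersection of two independent uniform $k$-subsets of $[M]$. It suffices to bound this sum by $1+o(1)$. Note that $\PP(\mathcal J\ge j)\le\binom kj(k/M)^j$.

When $\sum_iX_i=0$, we have $\prod_i(1+tX_i)=(1-t^2)^{k/2}$. By symmetry, the Walsh coefficients of $f$ thus vanish on sets of odd size, and equal $(-1)^i\binom{k/2}i/\binom k{2i}$ on sets of size $2i$. As $\binom{k/2}i^2\le\binom k{2i}$, it follows that
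$$\phi_j=\sum_i\binom j{2i}\frac{\binom{k/2}i^2}{\binom k{2i}^2}\le\sum_{i\ge0}(j/k)^{2i}\le e^{Cj^2/k^2}\qquad\text{for }j\le(1-\eps/4)k,$$
with $C=4/\eps$. For larger $j$ we use $\phi_j\le1/p_k\le\sqrt{2k}$. Those $j$ contribute at most
$$2^k(k/M)^{(1-\eps/4)k}(2k)^{N/2}\le(3k^{-\eps/4})^N=o(1).$$

Put $v=N/k\ge1$. For $j\le(1-\eps/4)k$, the $j$-th term of the sum is at most $b^j/j!$, where
$$b=\frac{k^2}Me^{Cv}\le k\big(e^Ck^{-(1+\eps)/2}\big)^v.$$
If $v\ge2$, then $b=o(1)$, and these terms add up to at most $e^b=1+o(1)$. If $v<2$, then $b\le e^Ck^{(1-\eps)/2}$. In this case $\phi_j^N\le1+o(1)$ uniformly for $j\le k^{1/2-\eps/4}$. Each remaining term is at most $(eb/j)^j\le(e^{C+1}k^{-\eps/4})^j$, so their sum is $o(1)$.
\end{proof}

\section{Bernoulli Random Matrices under Arbitrary Erasure of Any Portion of Rows}

We now allow the adversary to choose rows and columns. Throughout this section:
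\begin{itemize}
\item $\beta\in[0,1)$ and $\eps\in(0,1)$ are fixed, $z=1-\beta$, and $N,a,\kappa$ are as in \eqref{param}. Thus $2^{-a-1}<z\le2^{-a}$.
\item $m$ and $s$ may depend on $n$. \emph{With high probability} means with probability tending to $1$ as $n\to\infty$. If $\ln m=o(n)$, then $\kappa\to\infty$.
\item We regard $\ker\Phi_{T,J}$ as a space of vectors in $\R^m$ supported in $J$, and write $\delta_T(J)$ for its dimension. In the definition of $\nu_\beta$, it suffices to take $|T|=N$.
\item $D(z\|p)=z\ln\frac zp+(1-z)\ln\frac{1-z}{1-p}$, with $0\ln0=0$.
\end{itemize}

\subsection{Auxiliary Results}

The first lemma deals with kernels which use a bounded number of columns per dimension. The second deals with those which use many.

\begin{lem}\label{dense}
Fix $L\in\mathbb N$, and let $\ln m=o(n)$. With high probability, every pair $T,J$ with $|T|=N$, $|J|\le(1-\eps)N$ and $|J|\le L\delta_T(J)$ satisfies $\delta_T(J)\le a$.
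\end{lem}

\begin{proof}
Suppose that $\delta_T(J)=d\ge a+1$. There are at most $(m+1)^{Ld}$ choices for $J$, and the kernel is determined by $|J|-d$ rows. Condition on these rows. By \eqref{odl}, the other rows of $\Phi$ are orthogonal to this kernel independently, each with probability at most $2^{-d}$. At least $N-|J|$ of them must be orthogonal to it.

Put $d_0=\lceil6/(\eps z)\rceil$. For $d\le d_0$, there are $e^{o(n)}$ choices of $J$ and of the determining rows. Each choice has probability $e^{-\Omega(n)}$ by Hoeffding's inequality, because $2^{-d}\le2^{-a-1}<z$. The values $d>d_0$ contribute, for large $n$, at most
\[\sum_{d>d_0}(m+1)^{Ld}\,4^n\,2^{-\eps Nd}\le4^n\sum_{d>d_0}2^{-\eps Nd/2}=o(1).\qedhere\]
\end{proof}

\begin{lem}\label{sparse}
There is $L=L(\beta,\eps)\in\mathbb N$ such that the following holds with high probability when $\ln m=o(n)$. Let $|T|=N$ and $d\ge1$, and let $J_0,J_1\subseteq[m]$ be disjoint sets with
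$$|J_0|\le aL,\qquad|J_0|+|J_1|\le(1-\eps)N,\qquad L\le\frac{|J_1|}d<\frac\kappa{1+\eps}.$$
Then $\ker\Phi_{T,J_0\cup J_1}$ contains no $\lfloor|J_1|/d\rfloor$-spread subspace of dimension $d$.
\end{lem}

\begin{proof}
Fix $d$ and $k=|J_1|$, and put $\ell=\lfloor k/d\rfloor$ and $\ell'=\lfloor(1+\eps)\ell\rfloor$. For large $L$ we have $2\le\ell'\le N$, $\ell'<\kappa$ and $\ell'\ge(1+\eps/2)(\ell+1)$. The definition of $\kappa$ gives $2\ell'\ln(m/\ell')<N\ln\ell'$. Hence
$$\frac1d\ln\binom mk\le(\ell+1)\ln\frac{em}\ell\le(\ell+1)\Big(\frac{N\ln\ell'}{2\ell'}+\ln(2e)\Big)\le\Big(\frac12-\frac\eps6\Big)N\ln\ell+3N.$$
Apply Theorem \ref{spread} with $\eta=\eps/12$ to each matrix $\Phi_{T,J_0\cup J_1}$. The union over $T$, $J_0$ and $J_1$ has probability at most
$$2^n(m+1)^{aL}\big(e^3\ell^{-\eps/12}\big)^{dN}.$$
If $L$ is so large that $(e^3L^{-\eps/12})^z\le\frac18$, this is at most $4^{-n}e^{o(n)}$. There are at most $n^2$ pairs $(d,k)$.
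\end{proof}

The last two lemmas are needed only for exponentially many columns. Let $x^{(k)}$ be the extremal vector in Lemma \ref{lo}, and put $A_k=\{y\in\{\pm1\}^k:\langle y,x^{(k)}\rangle=0\}$. Let $\lambda$ be the probability measure which spreads mass $z$ uniformly over $A_k$, and mass $1-z$ uniformly over its complement. For $J\subseteq[k]$, put $\mathcal D_J=|J|\ln2-H(\lambda_J)$, where $\lambda_J$ is the marginal on $J$ and $H$ is the entropy.

\begin{lem}\label{bal}
For every $J\subseteq[k]$, we have $\mathcal D_J\le\frac{|J|}kD(z\|p_k)$.
\end{lem}

\begin{proof}
Write $\mathcal D=\mathcal D_{[k]}=D(z\|p_k)$. The measure $\lambda$ is invariant under permutations of the first $k-1$ coordinates. It therefore suffices to consider $f(j)=\mathcal D_{[j]}$ and $g(j)=\mathcal D_{[j]\cup\{k\}}$ for $0\le j\le k-1$. Both sequences are convex, by this invariance and the submodularity of entropy. Both vanish at $0$, since $\lambda$ is invariant under $y\mapsto-y$. Thus
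$$g(j)\le\frac j{k-1}\mathcal D\le\frac{j+1}k\mathcal D.$$
No two points of $A_k$ differ in exactly one coordinate. Consequently, all marginals on $k-1$ coordinates have the same list of probabilities. So $f(k-1)=g(k-2)\le\frac{k-1}k\mathcal D$, and convexity gives $f(j)\le\frac jk\mathcal D$.
\end{proof}

\begin{lem}\label{ends}
For $z\in(\frac12,1]$, the minimum of $D(z\|p_k)/k$ over $2\le k\le s$ is attained at some $k\in\{2,s-1,s\}$.
\end{lem}

\begin{proof}
Write $D_k=D(z\|p_k)$ and $D_0=0$. An odd $k<s$ can be replaced by $k+1$, since $p_k\le p_{k+1}<z$. For even $k\ge0$, put $\Delta_k=D_{k+2}-D_k$. It suffices to show that $\Delta_0,\Delta_2,\dots$ is unimodal, that is, first non-decreasing and then non-increasing. Its running averages $2D_k/k$ are then unimodal too, and their minimum over an interval is attained at an endpoint.

For $k\ge2$, up to a term independent of $k$, the quantity $D_k$ equals
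$$-(2z-1)\ln p_k-(1-z)\ln\big(p_k(1-p_k)\big).$$
Let $k\ge6$ be even, and put $p=p_k\le\frac5{16}$ and $c=\frac1{(k-1)(k+2)}\le\frac1{40}$. Then
$$p_{k-2}p_{k+2}=(1+2c)p^2,\qquad(1-p_{k-2})(1-p_{k+2})=(1-p)^2-cp(3-2p).$$
Since $2(1-p)^2\ge(1+2c)p(3-2p)$, both $p_k$ and $p_k(1-p_k)$ are log-convex at $k$ along the even integers. Hence $\Delta_4\ge\Delta_6\ge\cdots$.

If $z\ge0.6$, then $\Delta_2-\Delta_4=z\ln\frac{10}9-(1-z)\ln\frac{25}{22}>0$. If $z\le0.6$, then
$$\Delta_0\le D(0.6\|0.5)<0.03<\tfrac12\ln\tfrac{16}{15}\le z\ln\tfrac43-(1-z)\ln\tfrac54=\Delta_2.$$
In both cases the sequence is unimodal.
\end{proof}

\subsection{Main Results}

\begin{thm}[\textbf{the rank loss of Bernoulli random matrices}]\label{main}
Fix $\beta\in[0,1)$ and $\eps\in(0,1)$, and let $\ln m=o(n)$. With high probability, the following hold for all $s\le\min\{m,(1-\eps)N\}$.
\begin{enumerate}[(i)]
\item If $s\ge a+1$, then
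$$a+\Big\lfloor(1-\eps)\frac s\kappa\Big\rfloor\le\nu_\beta(\Phi,s)\le a+\Big\lfloor(1+\eps)\frac s\kappa\Big\rfloor.$$
\item If $s<\kappa/(1+\eps)$, then for every $T$ with $|T^c|\le\beta n$ one can delete at most $a$ columns of $\Phi_T$ so that every set of at most $s$ remaining columns is linearly independent.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The upper bound.} Take $L$ from Lemma \ref{sparse}, and assume the conclusions of Lemmas \ref{dense} and \ref{sparse}. Fix $T$ with $|T|=N$ and $S$ with $|S|=s\le(1-\eps)N$, and write $\delta=\delta_T$.

Choose $J_0\subseteq S$ to maximize $L\delta(J_0)-|J_0|$. Comparison with the empty set gives $|J_0|\le L\delta(J_0)$. By Lemma \ref{dense},
\begin{equation}\label{core}
\delta(J_0)\le a,\qquad|J_0|\le aL.
\end{equation}
We claim that
\begin{equation}\label{excess}
\delta(S)-\delta(J_0)\le(1+\eps)s/\kappa.
\end{equation}
Assume that the left side is positive. For $J\subseteq S\setminus J_0$, put $\bar\delta(J)=\delta(J_0\cup J)-\delta(J_0)$. Choose a non-empty $J_1\subseteq S\setminus J_0$ to maximize $\bar\delta(J_1)/|J_1|$, and let $d=\bar\delta(J_1)\ge1$. The choices of $J_0$ and $J_1$ give, respectively, the two inequalities
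\begin{equation}\label{slope}
L\le\frac{|J_1|}d\le\frac s{\delta(S)-\delta(J_0)}.
\end{equation}
Let $K$ be a complement of $\ker\Phi_{T,J_0}$ in $\ker\Phi_{T,J_0\cup J_1}$ which is spanned by integer vectors. Then $\dim K=d$. For $J\subseteq J_1$, the vectors of $K$ vanishing on $J_1\setminus J$ lie in $\ker\Phi_{T,J_0\cup J}$. They form a space which meets $\ker\Phi_{T,J_0}$ trivially, so its dimension is at most $\bar\delta(J)\le|J|d/|J_1|$. By Theorem \ref{edm}, $K$ is $\lfloor|J_1|/d\rfloor$-spread. Lemma \ref{sparse} now forces $|J_1|/d\ge\kappa/(1+\eps)$. This is impossible if $\kappa=\infty$, and otherwise \eqref{slope} gives \eqref{excess}. The upper bound follows from \eqref{core} and \eqref{excess}, whether or not $s\ge a+1$.

\emph{Item (ii).} We may take $|T|=N$. If $s<\kappa/(1+\eps)$, then \eqref{excess} gives $\ker\Phi_{T,S}=\ker\Phi_{T,J_0}$. Every $s$-sparse vector in $\ker\Phi_T$ is therefore $aL$-sparse. Any $a+1$ such vectors are supported on at most $a(a+1)L$ columns in total. Since $\kappa\to\infty$, the upper bound shows that they are linearly dependent. Hence the $s$-sparse vectors in $\ker\Phi_T$ span a space of dimension at most $a$. Delete an information set of this space.

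\emph{The lower bound.} Restricted to the first $a+1$ columns, the rows of $\Phi$ fall into $2^a$ classes up to sign. The largest class has at least $\lceil2^{-a}n\rceil\ge N$ rows. Choose $T$ in this class with $|T|=N$, looking only at these columns. Then $\delta_T([a+1])=a$. This proves the bound if $\kappa>(1-\eps)^2N$.

Otherwise, let $k$ be the least even integer with $k\ge(1+\eps/2)\kappa$, so that $k\le N$ for large $n$. The other columns of $\Phi_T$ still form a Bernoulli random matrix. Take from them $g=2\lceil N/\kappa\rceil$ disjoint groups of $M=\lfloor(m-a-1)/g\rfloor$ columns. By \eqref{param}, we have $\ln(m/\kappa)\ge\frac N{2\kappa}\ln\kappa$, whereas $\ln g=o(\frac N\kappa\ln\kappa)$. Therefore
$$2k\ln(M/k)\ge(1-o(1))\frac k\kappa N\ln\kappa\ge(1+\eps/4)N\ln k.$$
By Lemma \ref{zero} and Markov's inequality, with high probability at least $g/2\ge N/\kappa$ groups contain $k$ columns with sum zero on $T$.

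Suppose that $b=\lfloor(1-\eps)s/\kappa\rfloor\ge1$. Take $b$ of these disjoint zero sums together with $[a+1]$. The nullity is at least $a+b$. Since $s\ge\kappa\to\infty$, the number of columns used is
\[a+1+bk\le a+1+(1-\eps/2+2/\kappa)s\le s.\qedhere\]
\end{proof}

Let $e_s(\Phi)=\min\{\|\Phi x\|_0:0<\|x\|_0\le s\}$ be the least number of erasures which annihilates a non-zero $s$-sparse signal. Then $e_s(\Phi)\le\beta n$ if and only if $\nu_\beta(\Phi,s)\ge1$.

\begin{cor}[\textbf{the critical erasure ratio}]\label{ratio}
If $s\to\infty$ and $m\ge s$ is arbitrary, then with high probability
$$\frac{e_s(\Phi)}n=\max\Big\{0,\ \min\Big\{\frac12,\ 1-\frac sn,\ 1-\frac{2s\ln(m/s)}{n\ln s}\Big\}\Big\}+o(1).$$
\end{cor}

\begin{proof}
We always have $e_s\le n/2$ and $e_s\le\max\{0,n-s+1\}$, so we may assume that $s\le n$. Put $\Lambda(k)=\frac{2k\ln(m/k)}{n\ln k}$. If $m>\lceil s^{1+n/s}\rceil$, delete the excess columns. This does not decrease $e_s$, and it leaves $\Lambda(s)\ge2$, so the claimed value is still $0$. We may thus assume that $\ln m=o(n)$. Passing to a subsequence, we may also assume that $s/n\to\sigma$ and $\Lambda(s)\to\Lambda_*<\infty$.

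The case $\sigma=1$ is already settled. Otherwise, fix $\beta\ge0$ with $1-\beta>\sigma$. Then $\kappa$ is the least $k\in[2,N]$ with $\Lambda(k)\ge N/n$. Uniformly for $2\le k\le2s$, we have
$$\Lambda(k)=\frac{k\ln s}{s\ln k}\Lambda(s)+\frac{2k\ln(s/k)}{n\ln k}=\frac{k\ln s}{s\ln k}\Lambda(s)+o(1).$$
Take $\eps$ small. If $1-\beta>\Lambda_*$, it follows that $\kappa>(1+\eps)s$. Theorem \ref{main} then gives $\nu_\beta(\Phi,s)=a$, which is zero for $\beta<\frac12$. If $1-\beta<\Lambda_*$, it follows that $\kappa\le(1-\eps)s$, and so $\nu_\beta(\Phi,s)\ge1$. With the two trivial bounds on $e_s$, this proves the formula.
\end{proof}

In the usual range of compressed sensing, item (ii) of Theorem \ref{main} has a stable form.

\begin{thm}[\textbf{the SRIP outside $a$ columns}]\label{stable}
Fix $\beta\in[0,1)$, $\eps\in(0,1)$ and $C>0$. There are constants $0<\theta\le\omega$, depending only on these, with the following property. Suppose that
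$$\ln m=o(n),\qquad s\le\min\{m,(1-\eps)N\},\qquad s\ln(em/s)\le Cn.$$
Then with high probability, for every $T$ with $|T^c|\le\beta n$ there is a set $B_T\subseteq[m]$ with $|B_T|\le a$ such that
$$\theta\|x\|_2^2\le\frac1n\|\Phi_Tx\|_2^2\le\omega\|x\|_2^2\qquad\text{for all $s$-sparse $x$ vanishing on }B_T.$$
If $s\ge2$ and $m>a$, then the number $a$ cannot be lowered for any sign matrix.
\end{thm}

\begin{proof}
The last claim holds because some $T$ makes $a+1$ columns parallel, as in the proof of Theorem \ref{main}.

For the upper bound, we use $\frac14$-nets of the unit spheres of $\R^n$ and $\R^S$, Hoeffding's inequality and $\binom ms\le e^{Cn}$. They show that with probability at least $1-e^{Cn}81^ne^{-M^2n/8}$,
\begin{equation}\label{op}
\|\Phi x\|_2\le M\sqrt n\,\|x\|_2\qquad\text{for all $s$-sparse }x.
\end{equation}
Fix a large $M=M(C)\ge1$, and put $\omega=M^2$. For the lower bound, we may take $|T|=N$. We treat very sparse vectors first, and then split the sphere in the manner of \cite{RV}.

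\emph{The choice of $B_T$.} Put
$$w=\Big\lfloor\sqrt{\frac n{\ln(mn)}}\Big\rfloor\to\infty,\qquad\tau=\frac{2^{-a-1}}3,\qquad\eta=\frac{z-2^{-a-1}}3,\qquad c=\tau\sqrt{\frac\eta{a+1}}.$$
Consider the sets
$$Q(x_0,\dots,x_a)=\{y\in\R^m:\ |\langle y,x_i\rangle|<\tau\text{ for }0\le i\le a\},$$
where the $x_i$ are $w$-sparse. Half-spaces in $\R^w$ cut at most $(n+1)^{w+1}$ subsets out of $n$ points. So the sets $Q$ cut out at most $\Pi=((m+1)^w(n+1)^{2w+2})^{a+1}=e^{o(n)}$ subsets. By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, outside an event of probability at most $8\Pi e^{-n\eta^2/32}=o(1)$, the fraction of rows of $\Phi$ in each $Q$ is within $\eta$ of $\PP(X\in Q)$. Here $X$ is uniform on $\{\pm1\}^m$.

Fix $T$, and call a $w$-sparse unit vector $x$ \emph{weak} if $\|\Phi_Tx\|_2<c\sqrt n$. For a weak $x$, at most $\eta n/(a+1)$ entries of $\Phi_Tx$ have modulus at least $\tau$. Hence
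\begin{equation}\label{weak}
\PP\big(X\in Q(x_0,\dots,x_a)\big)\ge z-2\eta>2^{-a-1}\qquad\text{for all weak }x_0,\dots,x_a.
\end{equation}
Taking all the $x_i$ equal and using \eqref{be}, we see that each weak vector has an entry of modulus at least $\tau$.

Start with $B_T=\emptyset$. As long as some weak $x_i$ vanishes on $B_T$, add to $B_T$ an index $j_i$ with $|x_i(j_i)|\ge\tau$. Suppose that this produces $j_0,\dots,j_a$, and fix the entries of $X$ outside these indices. The condition $|\langle X,x_a\rangle|<\tau$ allows at most one value of $X_{j_a}$. The condition for $x_{a-1}$ then allows at most one value of $X_{j_{a-1}}$, and so on. This contradicts \eqref{weak}. Thus the process stops with $|B_T|\le a$, and no weak vector vanishes on $B_T$.

\emph{Nearly sparse vectors.} Write an $s$-sparse unit vector as $x=x'+x''$, where $x'$ keeps its $w$ largest entries in modulus (all of them if $m\le w$). Put $\gamma=c/(4M)$. If $x$ vanishes on $B_T$ and $\|x''\|_2<\gamma$, then \eqref{op} gives
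$$\|\Phi_Tx\|_2\ge\big(c(1-\gamma)-M\gamma\big)\sqrt n\ge c\sqrt n/2.$$

\emph{The remaining vectors.} Let $\mathcal U_S$ be the set of unit vectors supported in $S$ with $\|x''\|_2\ge\gamma$. Fix a constant $u\in(0,\gamma/2)$, and put $t=u\sqrt{\eps z/8}$. For $x\in\mathcal U_S$ we have $\|x''\|_\infty\le w^{-1/2}$. Conditioning on the signs in the support of $x'$ and using \eqref{be}, we get $\PP(|\langle X,x\rangle|\le u)\le2u/\gamma$ for large $n$. If $\|\Phi_Tx\|_2\le2t\sqrt n$, then at most $\eps N/2$ entries of $\Phi_Tx$ exceed $u$ in modulus. For fixed $T$ and $x$, this has probability at most $2^N(2u/\gamma)^{(1-\eps/2)N}$.

Each $\mathcal U_S$ contains a $(t/M)$-net with at most $(3M/t)^s$ points. The union over $S$, $T$ and the nets has probability at most
$$e^{Cn}4^n(3M/t)^{(1-\eps)N}(2u/\gamma)^{(1-\eps/2)N}\le C_1^nu^{\eps N/2},$$
where $C_1$ does not depend on $u$. This is at most $e^{-n}$ for small $u$. Outside this event, \eqref{op} gives $\|\Phi_Tx\|_2\ge t\sqrt n$ on every $\mathcal U_S$. We take $\theta=\min\{c/2,t\}^2$.
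\end{proof}

It remains to treat a fixed order $s$, where $m$ may be exponential in $n$. The term $k=2$ below corresponds to the minimum distance of a random binary code \cite{BF}.

\begin{thm}[\textbf{the sharp SRIP threshold at a fixed order}]\label{fixed}
Fix $s\ge2$ and $\beta\in[0,\frac12)$. Let $m\ge s$ and $\frac{\ln m}n\to R\in[0,\infty)$. Put
$$R_s(\beta)=\min\Big\{\frac{D(1-\beta\|p_k)}k:\ k\in\{2,s-1,s\},\ k\ge2\Big\}.$$
\begin{enumerate}[(i)]
\item If $R<R_s(\beta)$, then there is a constant $\theta>0$ such that with high probability $n^{-1/2}\Phi$ has the SRIP of order $s$ and level $[\theta,s,\beta]$.
\item If $R>R_s(\beta)$, then with high probability $\nu_\beta(\Phi,s)\ge1$. In particular, the SRIP fails for all $\theta$ and $\omega$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Lemma \ref{ends} and continuity, there is $z'\in(\frac12,z)$ with $kR<D(z'\|p_k)$ for all $2\le k\le s$. Suppose that $s$ columns are dependent on a set of at least $z'n$ rows. Take a minimal dependent subset of these columns, of size $k\ge2$. Its kernel is spanned by a vector with $k$ non-zero entries, and is determined by $k-1$ rows. Condition on these rows. By Lemma \ref{lo} and Chernoff's bound, the probability that at least $z'n-s$ other rows are orthogonal to this vector is at most $e^{-nD(z'\|p_k)+o(n)}$. Since
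$$\sum_{k=2}^sm^kn^{k-1}e^{-nD(z'\|p_k)+o(n)}=o(1),$$
with high probability every $s$ columns are independent on every set of at least $z'n$ rows.

Now let $|T|\ge zn$ and $|S|=s$. Discard the rows of $\Phi_{T,S}$ whose sign pattern occurs fewer than $(z-z')2^{-s}n$ times. At least $z'n$ rows remain, so some $s$ of the remaining patterns form an invertible sign matrix. Its determinant has modulus at least $1$ and its norm is at most $s$, so its least singular value is at least $s^{-s}$. We may therefore take $\theta=(z-z')2^{-s}s^{-2s}$. The upper level $s$ follows from the Cauchy--Schwarz inequality.

(ii) Choose $k\le s$ with $kR>D(z\|p_k)$, and let $\lambda$ be the measure in Lemma \ref{bal}. Choose probability measures $\lambda^{(n)}\to\lambda$ on $\{\pm1\}^k$ with values in $\frac1n\Z$ and $\lambda^{(n)}(A_k)=N/n$. Take $k$ disjoint groups of $M=\lfloor m/k\rfloor$ columns. Let $Z$ count the $k$-tuples, with one column from each group, whose rows have empirical distribution $\lambda^{(n)}$. Such a tuple annihilates $x^{(k)}$ on $N$ rows, so it suffices to show that $Z>0$ with high probability.

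Let $P_J$ be the probability that the columns in positions $J\subseteq[k]$ of a given tuple have empirical distribution $\lambda^{(n)}_J$, with $P_\emptyset=1$. By Stirling's formula, $P_J=e^{-n\mathcal D_J+o(n)}$. By symmetry under permutations of rows, two tuples which agree exactly in the positions $J$ are both counted with probability $P_{[k]}^2/P_J$. Hence Lemma \ref{bal} gives
$$\frac{\EE Z^2}{(\EE Z)^2}\le\sum_{J\subseteq[k]}\frac1{M^{|J|}P_J}\le1+\sum_{J\ne\emptyset}e^{-n|J|(R-D(z\|p_k)/k)+o(n)}=1+o(1).$$
Chebyshev's inequality completes the proof.
\end{proof}

\section{Summary and Discussion}

We have determined how many dimensions of sparse signals can be destroyed by erasing rows of a Bernoulli random matrix. With sub-exponentially many columns, the loss is accounted for by $a+1$ parallel columns and by disjoint zero sums of about $\kappa$ columns each. In particular, the failure of the SRIP beyond the ratio $\frac12$ is confined to a bounded number of columns. Corollary \ref{ratio} and Theorem \ref{fixed} together give the critical erasure ratio, up to $o(1)$, for all $2\le s\le m$.

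Some questions remain. Theorem \ref{main} gives the exact integer when $s/\kappa$ is bounded and stays away from the positive integers, and an asymptotic value when $s/\kappa\to\infty$. It does not describe the windows in which the value jumps, or the range $s=(1-o(1))N$. For exponential $m$ we have found only the first jump. Finally, we have not tried to optimize the constants $\theta$ in Theorems \ref{stable} and \ref{fixed}.

\end{document}
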